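\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Convergence Rates of Entropic Transport Plans:\\ Exact Constants and Worst Cases}
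\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ga_\ep$ be the entropic optimal transport plan between two marginals of finite entropy, and let $\ga_0$ be the optimal plan. Malamut and Sylvestre proved that $W_2(\ga_\ep,\ga_0)$ is at least of order $\sqrt\ep$, and exactly of this order when the cost is quadratic and the Brenier map is Lipschitz. We identify the constant: $W_2^2(\ga_\ep,\ga_0)\sim\ep\int\tr[(A+A^{-1})^{-1}]\,d\mu_0$, where $A$ is the differential of the map. On the line this holds with no regularity of the map, and an analogous formula holds for twisted $\mathcal C^2$ costs. For compactly supported marginals with bounded densities we obtain an exact equivalent of $W_1(\ga_\ep,\ga_0)$ in every dimension, again with no assumption on the map. In contrast, the rate $\sqrt\ep$ can fail for $W_2$ as soon as $d\ge2$. For compact supports the general bounds are $o(\ep^{1/4})$ for bounded densities and $o(|\ln\ep|^{-1/2})$ for finite entropy, and we show that neither can be improved.
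\end{abstract}

\tableofcontents

\section*{Nomenclature}
\begin{tabular}{ll}
$\rho_i$, $H(\mu_i)$, $H_m$ & Density of $\mu_i$, entropy $\int\rho_i\ln\rho_i$, and $\frac12(H(\mu_0)+H(\mu_1))$\\
$H(\cdot\,|\,\cdot)$, $\|\cdot\|$ & Relative entropy, total variation norm\\
$\ga_\ep$, $\ga_0$ & Entropic plan, optimal plan\\
$T$, $S$, $A$ & Optimal map, its inverse, and the differential of $T$\\
$E$, $\Sigma$ & Duality gap $c-\ph\oplus\psi$, contact set $\{E=0\}$\\
$M$, $V$, $G$, $K_p$ & See \eqref{eq:MV} and \eqref{eq:Kp}\\
$Z_\ep$ & Rescaled deviation $(y-T(x))/\sqrt\ep$\\
$\ga^\flat$ & Image of $\ga$ under $(x,y)\mapsto(x,T(x))$\\
$\pi^\top$, $\pi\wedge\pi'$ & Image of $\pi$ under $(x,x')\mapsto(x',x)$, minimum of two measures
\end{tabular}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on $\R^d$ with finite entropy and finite second moment, and let $c$ be a $\mathcal C^2$ cost. For $\ep>0$, the entropic plan $\ga_\ep$ is the unique solution of
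\begin{equation}\label{eq:EOT}
OT_\ep:=\min_{\ga\in\Pi(\mu_0,\mu_1)}\int c\,d\ga+\ep H(\ga),\tag{$\ep$EOT}
\end{equation}
where $\Pi(\mu_0,\mu_1)$ is the set of couplings and $H$ is the entropy relative to the Lebesgue measure. For the costs considered here, the problem with $\ep=0$ has a unique solution $\ga_0$, induced by a map $T$. This paper is about the size of the Wasserstein distance $W_p(\ga_\ep,\ga_0)$ as $\ep\to0$. Since $\ga_\ep$ is the plan computed by Sinkhorn's algorithm \cite{Cut}, this distance measures the error due to regularization.

The value $OT_\ep$ is by now well understood. For the quadratic cost it was expanded in \cite{EMR,CT} through the Schr\"odinger problem \cite{Leo}, and Pal \cite{Pal} treated other regular costs. The leading correction $\frac d2\ep\ln\frac1\ep$ holds under weak assumptions \cite{CPT,EN}. Two recent papers reach the precision $o(\ep)$. Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN} consider the quadratic cost, with moments of order $2+\delta$ and a $\mathcal C^2$ Brenier potential whose Hessian is bounded above and away from zero. Nenna, Pass, Pegon and Tocquec \cite{NPPT} consider non-degenerate costs, with regularity assumptions on the duality gap, the contact set and the densities.

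For the plans, the reference result is due to Malamut and Sylvestre \cite{MS}. They show that the suboptimality $\int c\,d\ga_\ep-OT_0$ is of order $\ep$, and they prove
\begin{equation}\label{eq:MS}
W_2^2(\ga_\ep,\ga_0)\ge\ep/C,\qquad\qquad W_2^2(\ga_\ep,\ga_0)\le C\ep .
\end{equation}
The lower bound holds for the quadratic cost with moments of order $2+\delta$, and for infinitesimally twisted costs with compact supports. The upper bound is proved for the quadratic cost when $T$ is Lipschitz \cite[Theorems 3.9 and 4.11]{MS}, and it is left open for general costs. Upper bounds of this type come from inequalities which control the distance of an arbitrary plan to $T$ by its suboptimality. Such inequalities are given in \cite{LN} for Lipschitz maps and in \cite{GMT} for strongly $c$-concave potentials. For the quadratic cost without regularity, see \cite{Ruan} and the related stability estimates of \cite{Ford}.

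We address two questions which, to our knowledge, have remained open. Does $W_2^2(\ga_\ep,\ga_0)/\ep$ have a limit, and which one? Is the Lipschitz assumption in \eqref{eq:MS} only a convenience, or can entropic plans really converge more slowly?

\subsection{Main results}

The map $T$ has a differential $A(x)$ at $\mu_0$-almost every $x$. Set
\begin{equation}\label{eq:MV}
M(x):=-\nabla^2_{xy}c(x,T(x)),\qquad V:=AM^{-\top},\qquad G(dx,dz):=\mu_0(dx)\,\Nc(0,V(x))(dz).
\end{equation}
The matrix $V$ is symmetric positive definite (Lemma \ref{lem:alex}). For $1\le p\le 2$ define
\begin{equation}\label{eq:Kp}
K_p:=\int\Delta(x,z)^p\,dG(x,z),\qquad \Delta(x,z):=\big|(I+A(x)A(x)^\top)^{-1/2}z\big| .
\end{equation}
Geometrically, $\Delta(x,z)$ is the distance from $(0,z)$ to the tangent space of the graph of $T$ at $x$. We have $K_2=\int\tr[(I+AA^\top)^{-1}AM^{-\top}]\,d\mu_0$. Since $(I+AA^\top)^{-1}A$ has norm at most $\frac12$, each $K_p$ is finite, and it is clearly positive.

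The first result turns \eqref{eq:MS} into an equivalent. It only needs second moments, and on the line it needs nothing about $T$. The main tool is a Metropolis-type rule which projects $\ga_\ep$ orthogonally onto the graph of $T$ while preserving the marginals exactly (Section \ref{sec:profile}).

\begin{theorem*}[Theorem \ref{thm:quad}]
Let $c(x,y)=\frac12|x-y|^2$, and let $\mu_0,\mu_1$ have finite entropy and finite second moment. If $d=1$, or if the Brenier map or its inverse is Lipschitz, then $\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\to K_p$ for every $p\in[1,2]$. In particular
\[
W_2^2(\ga_\ep,\ga_0)=\ep\int\tr\big[(A+A^{-1})^{-1}\big]\,d\mu_0+o(\ep).
\]
\end{theorem*}

The second result concerns twisted costs and compact supports, that is hypothesis \textbf{(H2)} below, which covers the quadratic cost. The regularity required of $T$ decreases with $p$ and disappears at $p=1$. The proof is in Section \ref{sec:twisted}.

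\begin{theorem*}[Theorem \ref{thm:twisted}]
Under \textbf{(H2)}, $\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\to K_p$ in each of the following cases:
\begin{enumerate}
\item $1\le p\le2$ and $T$ is Lipschitz near $\supp\mu_0$;
\item $1\le p\le\frac{2q}{q+1}$, $\rho_0$ is bounded and $T\in W^{1,q}$ near $\supp\mu_0$, where $1<q<\infty$;
\item $p=1$ and $\rho_0$ is bounded.
\end{enumerate}
\end{theorem*}

The third result gives the worst-case rates when nothing is assumed about $T$. It shows that in dimension $d\ge2$ the upper bound in \eqref{eq:MS} is false without regularity, even for uniform measures. It also shows that case 3 above extends neither to any $p>1$ nor to all densities of finite entropy. The examples are built in Section \ref{sec:sharp}.

\begin{theorem*}[Theorem \ref{thm:upper}, Theorem \ref{thm:sharp}]
Under \textbf{(H2)},
\[
W_p^p(\ga_\ep,\ga_0)=o\big(1/\ln\tfrac1\ep\big)\quad(p\ge1),\qquad\quad
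W_p^p(\ga_\ep,\ga_0)=o(\sqrt\ep)\quad(p>1,\ \rho_0\text{ bounded}).
\]
For every $d\ge2$ both bounds are optimal, already for the quadratic cost: the factor $o(1)$ cannot be replaced by any prescribed function tending to $0$. For the second bound, the marginals in the examples are uniform on bounded open sets.
\end{theorem*}

For the quadratic cost, the exponent in the second upper bound is the one that estimates for arbitrary plans such as \cite{Ruan} lead to. The main point of the theorem is that entropic plans can be this slow.

\subsection{Definitions and assumptions}

For two measures with the same finite mass, $W_p^p$ is the optimal transport cost for $|\cdot|^p$. It is subadditive when both measures are split into pieces of matching masses. A measure $\pi$ is \emph{symmetric} if $\pi=\pi^\top$. Constants $C$ do not depend on $\ep$, and $\ep\le1$ throughout. We use two sets of assumptions.

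\begin{itemize}
\item \textbf{(H1)} $c(x,y)=\frac12|x-y|^2$. The marginals have finite entropy and finite second moment.
\item \textbf{(H2)} $c\in\mathcal C^2(\R^d\times\R^d)$. Each $\mu_i$ has finite entropy, and its support lies in the interior $O_i$ of a compact set $X_i$. On $X_0\times X_1$, the matrix $\nabla^2_{xy}c=(\partial_{x_i}\partial_{y_j}c)_{i,j}$ is invertible and the maps $y\mapsto\nabla_xc(x,y)$, $x\mapsto\nabla_yc(x,y)$ are injective.
\end{itemize}

The injectivity in \textbf{(H2)} is the usual twist condition, which makes $\ga_0$ unique. It is not required for the lower bound of \cite{MS}. In both settings $\ln\rho_i\in L^1(\mu_i)$.

Under \textbf{(H1)} we fix a lower semicontinuous convex Brenier potential $f$. We put $\ph=\frac12|\cdot|^2-f$ and $\psi=\frac12|\cdot|^2-f^*$, and we call $O_0,O_1$ the interiors of the domains of $f,f^*$. Saying that the Brenier map is Lipschitz means that $f$ can be chosen with $\nabla f$ Lipschitz on $\R^d$. Under \textbf{(H2)} we fix Kantorovich potentials $\ph,\psi$ that are $c$-conjugate on $X_0\times X_1$. In both cases the duality gap is $E:=c-\ph\oplus\psi\ge0$, and under \textbf{(H2)} we set $E=+\infty$ outside $X_0\times X_1$. Every coupling satisfies $\int E\,d\ga=\int c\,d\ga-OT_0$.

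The following facts are classical \cite[Chapter 10]{Vil}. The potentials are locally semiconcave on the open sets $O_i$, and $\mu_i(O_i)=1$. Let $D\subset O_0$ be the set where $\ph$ is differentiable, so that $O_0\setminus D$ is Lebesgue negligible. For $x\in D$, the function $E(x,\cdot)$ has a unique zero $T(x)$, and
\begin{equation}\label{eq:T}
\nabla_xc(x,T(x))=\nabla\ph(x).
\end{equation}
The map $T$ is continuous on $D$, and $\ga_0=(\id,T)_\#\mu_0=\ga_\ep^\flat$. Assumptions on $T$ near $\supp\mu_0$ refer to this map, for some choice of the potentials. Exchanging the marginals gives a map $S$ with $S\circ T=\id$ $\mu_0$-a.e.\ and $T\circ S=\id$ $\mu_1$-a.e.

\section{Exact asymptotics from the Gaussian profile}\label{sec:profile}

In this section either \textbf{(H1)} or \textbf{(H2)} holds. We first show that, at the scale $\sqrt\ep$, the plan $\ga_\ep$ is close in total variation to a Gaussian perturbation of $\ga_0$. This profile is the one behind the expansions of \cite{Pal,CGN,NPPT}. We need it for irregular maps, so we give a complete proof. We then compute the cost of transporting the Gaussian part of $\ga_\ep$ to $\ga_0$. What is left has small mass but may be expensive, and it is the subject of the later sections.

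\subsection{The duality gap near the contact set}

\begin{lemma}\label{lem:alex}
For $\mu_0$-a.e.\ $x$ there is an invertible matrix $A=A(x)$ such that $V=AM^{-\top}$ and $P:=MA$ are symmetric positive definite and, as $z\to0$ and $\xi\to0$ with $x+\xi\in D$,
\begin{gather}
T(x+\xi)=T(x)+A\xi+o(|\xi|),\label{eq:dT}\\
E(x,T(x)+z)=\tfrac12z\cdot V^{-1}z+o(|z|^2),\qquad E(x,T(x+\xi))=\tfrac12\xi\cdot P\xi+o(|\xi|^2).\label{eq:dE}
\end{gather}
Moreover $\ln\det V$ and $\ln\det P$ belong to $L^1(\mu_0)$, and
\begin{equation}\label{eq:ell}
\ell:=H_m+\tfrac12\int\ln|\det M|\,d\mu_0=H(\mu_0)-\tfrac12\int\ln\det V\,d\mu_0=H(\mu_1)+\tfrac12\int\ln\det P\,d\mu_0 .
\end{equation}
\end{lemma}

\begin{proof}
By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, at almost every point a semiconcave function has a second order expansion and its gradient has a first order expansion. Both marginals are absolutely continuous, so for $\mu_0$-a.e.\ $x$ this applies to $\ph$ at $x$ and to $\psi$ at $T(x)$. Since $E\ge0$ vanishes at $(x,T(x))$,
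\[
E(x+\xi,T(x)+z)=\tfrac12\xi\cdot P\xi-\xi\cdot Mz+\tfrac12z\cdot P'z+o(|\xi|^2+|z|^2),
\]
where $P=\nabla^2_{xx}c-\nabla^2\ph$ and $P'=\nabla^2_{yy}c-\nabla^2\psi$, and the quadratic form is nonnegative. Expanding \eqref{eq:T}, and using the continuity of $T$ and the invertibility of $M$, gives \eqref{eq:dT} with $A=M^{-1}P$. As $E$ vanishes on the graph of $T$, the form vanishes at the vectors $(\xi,A\xi)$, which therefore lie in its kernel. Hence $P'A=M^\top$. It follows that $A$ and $P'$ are invertible, that $P'=V^{-1}$ and that $A^\top P'A=P$. This proves \eqref{eq:dE} and the positivity of $V$ and $P$.

The map $T$ is injective and approximately differentiable on a set of full $\mu_0$-measure. The change of variables formula \cite[Lemma 5.5.3]{AGS} gives $\rho_0=\rho_1(T)|\det A|$ $\mu_0$-a.e. So $\ln|\det A|$ is $\mu_0$-integrable, with integral $H(\mu_0)-H(\mu_1)$. Since $\ln|\det M|$ is bounded, the last assertions follow.
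\end{proof}

These expansions are not uniform in $x$. The uniform information we need comes from Minty's coordinates, used as in \cite{MPW,CPT,MS}.

\begin{lemma}\label{lem:minty}
Let $w(x,y):=e^{-|x|-|y|}$. Partition $\R^{2d}$ into a grid of cubes $Q$ of side $\sqrt\ep$, and put $w_Q:=\sup_Qw$. Then
\[
\iint w\,e^{-E/\ep}\,dx\,dy\le C\ep^{d/2},\qquad\sum_{Q\cap\Sigma\neq\emptyset}w_Q\le C\ep^{-d/2}.
\]
\end{lemma}

\begin{proof}
From $E(x,y')+E(x',y)\ge0$ we get
\begin{equation}\label{eq:minty}
E(x,y)+E(x',y')\ge c(x,y)+c(x',y')-c(x,y')-c(x',y)=-(x-x')\cdot\bar M(y-y'),
\end{equation}
where $\bar M$ is the average of $-\nabla^2_{xy}c$ over $[x,x']\times[y,y']$. Under \textbf{(H2)}, cover $X_0\times X_1$ by finitely many small products of balls, on each of which $-\nabla^2_{xy}c$ is close to an invertible matrix $M_0$. Under \textbf{(H1)}, take the single chart $\R^{2d}$ and $M_0=I$. In each chart, the coordinates $u=x+M_0y$, $v=x-M_0y$ satisfy
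\[
E(u,v)+E(u',v')\ge\tfrac18|v-v'|^2-|u-u'|^2 .
\]
Fix $u$ such that $E(u,\cdot)\not\equiv+\infty$, and let $v_u$ minimize $E(u,\cdot)$ in the chart up to $\ep$. Then $2E(u,v)+\ep\ge\frac18|v-v_u|^2$, so $\int e^{-E(u,v)/\ep}dv\le C\ep^{d/2}$. As $w\le e^{-|u|/C}$, the first bound follows. In each chart $\Sigma$ lies in a Lipschitz graph over $u$. Hence the part of $\Sigma$ in any unit cube meets at most $C\ep^{-d/2}$ cubes $Q$. Summing over unit cubes gives the second bound.
\end{proof}

\subsection{The Gaussian profile of $\ga_\ep$}

The next lemma says that a small displacement with an even law is almost reversible, however rough its coefficients are. It will be used twice.

\begin{lemma}\label{lem:sym}
Let $\pi_\ep$ be finite measures on $\R^d\times\R^d$. Assume that their images under $(x,x')\mapsto(x,(x'-x)/\sqrt\ep)$ converge in total variation to a density $g\in L^1(\R^{2d})$ with $g(x,-\xi)=g(x,\xi)$. Then $\|\pi_\ep-\pi_\ep\wedge\pi_\ep^\top\|\to0$.
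\end{lemma}

\begin{proof}
By a change of variables and the evenness of $g$,
\[
\|\pi_\ep-\pi_\ep^\top\|=\iint|g(x,\xi)-g(x+\sqrt\ep\,\xi,\xi)|\,dx\,d\xi+o(1).
\]
The integral tends to $0$ for continuous compactly supported $g$. The shears $(x,\xi)\mapsto(x+\sqrt\ep\xi,\xi)$ preserve the Lebesgue measure, so by density it tends to $0$ for every $g\in L^1$.
\end{proof}

\begin{definition}[Core]
Let $Z_\ep(x,y):=(y-T(x))/\sqrt\ep$ and $R>0$. An \emph{$R$-core} is a family of nonnegative measures $\ga'_\ep\le\one_{\{|Z_\ep|\le R\}}\ga_\ep$ such that $\|\one_{\{|Z_\ep|\le R\}}\ga_\ep-\ga_\ep'\|\to0$.
\end{definition}

\begin{proposition}\label{prop:profile}
As $\ep\to0$:
\begin{enumerate}
\item[(a)] the law of $(x,Z_\ep)$ under $\ga_\ep$ converges to $G$ in total variation;
\item[(b)] there are symmetric $\tilde\pi_\ep\in\Pi(\mu_0,\mu_0)$ with $\|\ga_\ep-(\id\times T)_\#\tilde\pi_\ep\|\to0$;
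\item[(c)] $\int E\,d\ga_\ep=\frac d2\ep+o(\ep)$ and $H(\ga_\ep)=-\frac d2\ln(2\pi\ep)+\ell-\frac d2+o(1)$;
\item[(d)] every $R$-core satisfies
\[
\limsup_{\ep\to0}\frac1\ep\int E\,d(\ga_\ep-\ga'_\ep)\le\delta(R):=\int_{\{|z|>R\}}\tfrac12z\cdot V^{-1}z\,dG,
\]
and $\delta(R)\to0$ as $R\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The plan $\ga_\ep$ minimizes $\Jc_\ep(\ga):=\frac1\ep\int E\,d\ga+H(\ga)+\frac d2\ln(2\pi\ep)$ on $\Pi(\mu_0,\mu_1)$.

\emph{Step 1: lower bound on $\Jc_\ep$.} Define a probability density $\bar\ga_\ep$ by
\[
\bar\ga_\ep(x,y):=\rho_0(x)\frac{w(x,y)e^{-E(x,y)/\ep}}{\ep^{d/2}\zeta_\ep(x)},\qquad\zeta_\ep(x):=\ep^{-d/2}\int w(x,y)e^{-E(x,y)/\ep}dy .
\]
For $\mu_0$-a.e.\ $x$ there is $a_x>0$ such that $E(x,T(x)+z)\ge a_x\min(|z|^2,|z|)$ for all $z$. For small $z$ this is \eqref{eq:dE}. For the other $z$ it follows from the convexity of $E(x,\cdot)$ under \textbf{(H1)}, and from compactness and the uniqueness of the zero under \textbf{(H2)}. Dominated convergence in the variable $Z_\ep$ gives
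\[
\zeta_\ep(x)\to\zeta_0(x):=w(x,T(x))\sqrt{\det(2\pi V(x))}.
\]
By Scheff\'e's lemma, the law of $(x,Z_\ep)$ under $\bar\ga_\ep$ tends to $G$ in total variation.

Lemma \ref{lem:minty} gives $\int(\zeta_\ep/\rho_0)\,d\mu_0\le C$, so $\ln^+(\zeta_\ep/\rho_0)$ is bounded in $L^2(\mu_0)$. Also $\ln(\rho_0/\zeta_0)\in L^1(\mu_0)$. Thus $\ln^+(\zeta_\ep/\zeta_0)$ is uniformly integrable, and it tends to $0$ in $L^1(\mu_0)$. The integral of $\ln w$ is the same for all couplings. Using \eqref{eq:ell}, we obtain for every coupling with $\Jc_\ep(\ga)<\infty$
\begin{equation}\label{eq:Jlow}
\Jc_\ep(\ga)=H(\ga\,|\,\bar\ga_\ep)+\ell-\int\ln\frac{\zeta_\ep}{\zeta_0}\,d\mu_0\ \ge\ H(\ga\,|\,\bar\ga_\ep)+\ell-o(1),
\end{equation}
where $o(1)$ does not depend on $\ga$.

\emph{Step 2: a symmetric competitor.} As in \cite{CGN}, we couple $\mu_0$ with itself by a Gaussian part completed by blocks. For a finite measure $\pi\ll\mu_0\otimes\mu_0$ put
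\[
\Fc(\pi):=\int\Big[\frac{E(x,T(x'))}\ep+\ln\frac{d\pi}{d(\mu_0\otimes\mu_0)}\Big]d\pi(x,x').
\]
Let $g(x,\xi):=\rho_0(x)\sqrt{\det(P(x)/2\pi)}\,e^{-\xi\cdot P(x)\xi/2}$. By \eqref{eq:dE} there is $\eta_\ep\to0$ such that the set
\[
U_\ep:=\big\{(x,\xi):\ x+\sqrt\ep\xi\in D,\ \ \ep^{-1}E(x,T(x+\sqrt\ep\xi))\le\tfrac12\xi\cdot P(x)\xi+\eta_\ep\big\}
\]
has $g$-probability tending to $1$. Let $\sigma_\ep$ be the image of $\one_{U_\ep}g$ under $(x,\xi)\mapsto(x,x+\sqrt\ep\xi)$, and let $\pi^1:=\sigma_\ep\wedge\sigma_\ep^\top$. Both marginals of $\pi^1$ equal $\mu_0-\nu$ for some $0\le\nu\le\mu_0$. By Lemma \ref{lem:sym}, the mass $m$ of $\nu$ tends to $0$. In particular the $\nu$-integral of any fixed function in $L^1(\mu_0)$ tends to $0$. Since $\pi^1\le\sigma_\ep$, the integrand of $\Fc(\pi^1)$ is at most
\[
\eta_\ep-\tfrac d2\ln(2\pi\ep)+\tfrac12\ln\det P(x)-\ln\rho_0(x').
\]
By \eqref{eq:ell},
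\begin{equation}\label{eq:F1}
\Fc(\pi^1)\le-(1-m)\tfrac d2\ln(2\pi\ep)+\ell-2H_m+o(1).
\end{equation}
For each cube $Q$ of Lemma \ref{lem:minty}, let $\nu_Q$ be the restriction of $\nu$ to $\{x:(x,T(x))\in Q\}$ and let $m_Q$ be its mass. The measure $\pi^2:=\sum_{m_Q>0}\nu_Q\otimes\nu_Q/m_Q$ is symmetric with marginals $\nu$. On the block of $Q$, its density relative to $\mu_0\otimes\mu_0$ is at most $1/m_Q$, and
\[
E(x,T(x'))+E(x',T(x))=(x-x')\cdot\bar M(T(x)-T(x'))\le C\ep .
\]
By symmetry, Jensen's inequality and Lemma \ref{lem:minty},
\begin{equation}\label{eq:F2}
\begin{split}
\Fc(\pi^2)&\le Cm+\sum_Qm_Q\ln\frac{w_Q}{m_Q}+\sum_Qm_Q\ln\frac1{w_Q}\\
&\le Cm+m\ln\frac{C\ep^{-d/2}}m+\int(|x|+|T(x)|)\,d\nu=-m\tfrac d2\ln(2\pi\ep)+o(1).
\end{split}
\end{equation}
Set $\tilde\pi_\ep:=\pi^1+\pi^2$ and $\tilde\ga_\ep:=(\id\times T)_\#\tilde\pi_\ep\in\Pi(\mu_0,\mu_1)$. Convexity of the entropy gives
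\[
\Fc(\tilde\pi_\ep)\le\Fc(\pi^1)+\Fc(\pi^2)-m\ln m-(1-m)\ln(1-m).
\]
Moreover $H(\tilde\ga_\ep)-2H_m=H(\tilde\ga_\ep|\mu_0\otimes\mu_1)\le H(\tilde\pi_\ep|\mu_0\otimes\mu_0)$. With \eqref{eq:F1} and \eqref{eq:F2}, this yields $\Jc_\ep(\tilde\ga_\ep)\le\ell+o(1)$.

\emph{Step 3: conclusion.} Since $\Jc_\ep(\ga_\ep)\le\Jc_\ep(\tilde\ga_\ep)$, inequality \eqref{eq:Jlow} shows that $\Jc_\ep(\ga_\ep)\to\ell$, and that $H(\ga_\ep|\bar\ga_\ep)$ and $H(\tilde\ga_\ep|\bar\ga_\ep)$ tend to $0$. Pinsker's inequality gives (a) and (b). For fixed $t>0$,
\[
\Jc_{\ep/t}(\ga_{\ep/t})\le\Jc_{\ep/t}(\ga_\ep)=\Jc_\ep(\ga_\ep)+\frac{t-1}\ep\int E\,d\ga_\ep-\frac d2\ln t .
\]
Hence $\frac{t-1}\ep\int E\,d\ga_\ep\ge\frac d2\ln t-o(1)$. Letting $t\to1$ from both sides gives $\frac1\ep\int E\,d\ga_\ep\to\frac d2$, and (c) follows.

Under an $R$-core, the law of $(x,Z_\ep)$ converges in total variation to $\one_{\{|z|\le R\}}G$. Fatou's lemma remains valid along such a convergence, as one sees by truncating the integrand. So \eqref{eq:dE} gives
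\[
\liminf_{\ep\to0}\frac1\ep\int E\,d\ga'_\ep\ge\int_{\{|z|\le R\}}\tfrac12z\cdot V^{-1}z\,dG=\frac d2-\delta(R).
\]
Together with (c), this proves (d).
\end{proof}

Under \textbf{(H1)} we have $\ell=H_m$, so (c) is the expansion of \cite[Theorem 2.3]{MS}, here without finite Fisher information or compact support.

\subsection{From the profile to $W_p(\ga_\ep,\ga_0)$}

A least squares computation shows that
\begin{equation}\label{eq:LS}
\Delta(x,z)^2=\min_{\xi\in\R^d}\big(|\xi|^2+|z-A\xi|^2\big),\quad\text{attained at }\xi=B(x)z,\quad B:=(I+A^\top A)^{-1}A^\top .
\end{equation}
In particular $\Delta(x,z)\le|z|$. The lower bound follows, with no further assumption.

\begin{proposition}\label{prop:lower}
For $1\le p\le2$, $\ \liminf_{\ep\to0}\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\ge K_p$.
\end{proposition}

\begin{proof}
The plan $\ga_0$ is concentrated on the graph $\Gamma$ of $T$ over $D$, so $W_p^p(\ga_\ep,\ga_0)\ge\int\dist(\cdot,\Gamma)^pd\ga_\ep$. In the distance from $(x,T(x)+\sqrt\ep z)$ to $\Gamma$, only the points $(x',T(x'))$ with $|x'-x|\le\sqrt\ep|z|$ compete. By \eqref{eq:dT} and \eqref{eq:LS}, for $\mu_0$-a.e.\ $x$ and all $z$,
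\[
\liminf_{\ep\to0}\ep^{-1/2}\dist\big((x,T(x)+\sqrt\ep z),\Gamma\big)\ge\Delta(x,z).
\]
We conclude by Proposition \ref{prop:profile}(a) and Fatou's lemma.
\end{proof}

The upper bound in \eqref{eq:MS} uses the vertical projection $(x,y)\mapsto(x,T(x))$. It sends $\ga_\ep$ to $\ga_0$, but its displacement is $\sqrt\ep|Z_\ep|$ instead of $\sqrt\ep\Delta$. The orthogonal projection has the right length, but it does not send $\ga_\ep$ to $\ga_0$. For smooth data, Gaussian displacements along the normals change the marginals by only $o(\sqrt\ep)$ in $W_2$, a fact used in \cite{NPPT}. Having no smoothness, we remove the defect altogether with the Metropolis--Hastings rule \cite{Has}: we propose the orthogonal projection, and use the vertical one when the proposal is rejected.

\begin{proposition}\label{prop:core}
For $1\le p\le2$ and every $R$-core, $\ \limsup_{\ep\to0}\ep^{-p/2}W_p^p\big(\ga'_\ep,(\ga'_\ep)^\flat\big)\le K_p$.
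\end{proposition}

\begin{proof}
To $(x,y)$ associate $\xi:=B(x)Z_\ep(x,y)$ and $x':=x+\sqrt\ep\xi$. By Proposition \ref{prop:profile}(a), the law of $(x,\xi)$ under $\ga'_\ep$ converges in total variation to the image of $\one_{\{|z|\le R\}}G$ under $(x,z)\mapsto(x,B(x)z)$. This limit is even in $\xi$, and it has a density because $B(x)$ is invertible. By \eqref{eq:dT} there is $\eta_\ep\to0$ such that the complement of
\[
U'_\ep:=\big\{(x,y):\ x'\in D,\ \ |T(x')-T(x)-\sqrt\ep A(x)\xi|\le\eta_\ep\sqrt\ep\big\}
\]
has $\ga_\ep'$-measure tending to $0$. On $U'_\ep$, by \eqref{eq:LS},
\begin{equation}\label{eq:length}
|(x,y)-(x',T(x'))|\le\sqrt\ep\,\big(\Delta(x,Z_\ep)+\eta_\ep\big).
\end{equation}
Let $\pi_\ep$ be the law of $(x,x')$ under $\one_{U'_\ep}\ga_\ep'$, and define the acceptance probability
\[
a_\ep(x,y):=\one_{U'_\ep}(x,y)\,\frac{d(\pi_\ep\wedge\pi_\ep^\top)}{d\pi_\ep}(x,x')\in[0,1].
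\]
Lemma \ref{lem:sym} gives $\int(1-a_\ep)\,d\ga_\ep'\to0$.

Send $(x,y)$ to $(x',T(x'))$ with probability $a_\ep(x,y)$, and to $(x,T(x))$ otherwise. Under $a_\ep\ga'_\ep$ the pair $(x,x')$ has the symmetric law $\pi_\ep\wedge\pi_\ep^\top$, so $x$ and $x'$ have the same law. Therefore this rule sends $\ga'_\ep$ exactly to $(\ga'_\ep)^\flat$. By \eqref{eq:length}, its cost divided by $\ep^{p/2}$ is at most
\[
\int\big(\Delta(x,Z_\ep)+\eta_\ep\big)^pd\ga'_\ep+R^p\int(1-a_\ep)\,d\ga_\ep' .
\]
Since $\Delta\le R$ on the core, this tends to $\int_{\{|z|\le R\}}\Delta^p\,dG\le K_p$.
\end{proof}

\begin{proposition}\label{prop:criterion}
Let $1\le p\le2$. Then $\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\to K_p$ provided that
\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\limsup_{\ep\to0}\int_{\{|Z_\ep|>R\}}|Z_\ep|^p\,d\ga_\ep=0.
\end{equation}
This condition holds if $|y-T(x)|^2\le CE(x,y)$ for $\mu_0\otimes\mu_1$-a.e.\ $(x,y)$.
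\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:core} to the core $\one_{\{|Z_\ep|\le R\}}\ga_\ep$, and project the rest of $\ga_\ep$ vertically. Since $\ga_\ep^\flat=\ga_0$, letting $R\to\infty$ gives $\limsup\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\le K_p$. Proposition \ref{prop:lower} gives the converse. If $|y-T(x)|^2\le CE$ and $R\ge1$, then $|Z_\ep|^p\le CE/\ep$ on $\{|Z_\ep|>R\}$, and \eqref{eq:UI} follows from Proposition \ref{prop:profile}(d).
\end{proof}

\section{Exact rates for the quadratic cost}\label{sec:quad}

Here \textbf{(H1)} holds, so that $M=I$ and $V=A=\nabla^2f$. Formula \eqref{eq:Kp} becomes
\begin{equation}\label{eq:Kquad}
K_p=\iint\big|(A(x)+A(x)^{-1})^{-1/2}\xi\big|^p\,\Nc(0,I)(d\xi)\,d\mu_0(x).
\end{equation}
For a Lipschitz map, Proposition \ref{prop:criterion} applies directly. For a general map on the line, \eqref{eq:UI} can fail for $p=2$, for instance when $\int A\,d\mu_0=\infty$. Outside the core we then replace the vertical projection by a martingale transport. This relies on the classical fact that the comonotone coupling maximizes the sum in convex order \cite{MN}.

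\begin{lemma}\label{lem:line}
Let $d=1$ and $0\le\nu\le\mu_0$. Every nonnegative measure $\ga$ with marginals $\nu$ and $T_\#\nu$ satisfies $W_2^2(\ga,\ga^\flat)\le4\int E\,d\ga$.
\end{lemma}

\begin{proof}
Divide by the mass, and let $(X,Y)\sim\ga$ and $(X',Y')\sim\ga^\flat$. These pairs have the same marginals. Put $U=X+Y$ and $U'=X'+Y'$. Any $a\in\R$ can be written $a=a_1+a_2$ with $a_2\in\partial f(a_1)$. By monotonicity $(X'-a_1)(Y'-a_2)\ge0$, so
\[
\mathbb E(U-a)_+\le\mathbb E(X-a_1)_++\mathbb E(Y-a_2)_+=\mathbb E(U'-a)_+ .
\]
Since $\mathbb EU=\mathbb EU'$, the variable $U$ is below $U'$ in convex order. By Strassen's theorem \cite{Str} and gluing, the two pairs can be coupled so that $\mathbb E[U'|U]=U$. Then
\[
\mathbb E|U-U'|^2=\mathbb E|U'|^2-\mathbb E|U|^2=2\,\mathbb E[X'Y'-XY]=2\int E\,d\ga .
\]
Finally $E(X',Y')=0$, so \eqref{eq:minty} gives
\[
|X-X'|^2+|Y-Y'|^2=|U-U'|^2-2(X-X')(Y-Y')\le|U-U'|^2+2E(X,Y).
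\]
Taking expectations ends the proof.
\end{proof}

\begin{theorem}\label{thm:quad}
Assume \textbf{(H1)}. If $d=1$, or if the Brenier map or its inverse is Lipschitz, then $\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\to K_p$ for all $p\in[1,2]$. In particular
\[
\lim_{\ep\to0}\frac{W_2^2(\ga_\ep,\ga_0)}\ep=\int\tr\big[(A+A^{-1})^{-1}\big]\,d\mu_0 .
\]
\end{theorem}

\begin{proof}
If $\nabla f$ is $L$-Lipschitz, then $0\le E(x+h,y)\le E(x,y)-h\cdot(y-T(x))+\frac L2|h|^2$ for all $h$. Optimizing gives the known inequality $|y-T(x)|^2\le2LE(x,y)$ \cite{LN}, and Proposition \ref{prop:criterion} applies. If the inverse map is Lipschitz, exchange the marginals. This changes $A$ into $A^{-1}$, and leaves both $W_p(\ga_\ep,\ga_0)$ and \eqref{eq:Kquad} unchanged.

Let now $d=1$, and let $\pi_\ep:=(\id\times S)_\#\ga_\ep\in\Pi(\mu_0,\mu_0)$. Proposition \ref{prop:profile}(b) gives $\|\pi_\ep-\pi_\ep^\top\|\to0$. Fix $R$, and let $\pi'_\ep$ be the restriction of $\pi_\ep\wedge\pi_\ep^\top$ to the set $\{|T(x')-T(x)|\le R\sqrt\ep\}$. Then $\ga'_\ep:=(\id\times T)_\#\pi'_\ep$ is an $R$-core. As $\pi'_\ep$ is symmetric, the two marginals of $\pi_\ep-\pi'_\ep$ agree, so Lemma \ref{lem:line} applies to $\ga_\ep-\ga'_\ep$. By H\"older's inequality,
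\[
W_p^p(\ga_\ep,\ga_0)\le W_p^p\big(\ga'_\ep,(\ga'_\ep)^\flat\big)+\Big(4\int E\,d(\ga_\ep-\ga'_\ep)\Big)^{p/2}.
\]
Propositions \ref{prop:core} and \ref{prop:profile}(d) give $\limsup\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\le K_p+(4\delta(R))^{p/2}$. Let $R\to\infty$ and use Proposition \ref{prop:lower}.
\end{proof}

\begin{remark}
One always has $K_2\le d/2$, whatever the Lipschitz constant. So in Theorem \ref{thm:quad}, $W_2^2(\ga_\ep,\ga_0)$ is asymptotically at most the suboptimality $d\ep/2$. The two are equivalent exactly when $A=I$ $\mu_0$-almost everywhere.
\end{remark}

\section{Rates for twisted costs}\label{sec:twisted}

In this section \textbf{(H2)} holds. We need a substitute for the inequality $|y-T(x)|^2\le2LE$. The Lipschitz constant will be replaced by a second difference of the potential, which is bounded on average by semiconcavity alone.

\subsection{Upper bound on the distance to the optimal map}

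Let $\Lambda$ bound the norm of $\nabla^2_{xx}c$ on $\operatorname{conv}(X_0)\times X_1$. Since $\ph$ is a $c$-transform, $\frac\Lambda2|\cdot|^2-\ph$ is the restriction to $X_0$ of a convex Lipschitz function on $\R^d$, which we call $f$ in this section. Put
\[
\Theta_t(x):=\frac1{t^2}\sum_{i=1}^d\big(f(x+te_i)+f(x-te_i)-2f(x)\big)\ge0,
\]
and fix $t_0>0$ such that the closed $t_0$-neighbourhood of $\supp\mu_0$ lies in $O_0$.

\begin{lemma}\label{lem:second}
For $0<t\le t_0$, $x\in D\cap\supp\mu_0$ and $y\in X_1$,
\begin{equation}\label{eq:second}
|y-T(x)|\le C\Big(\frac{E(x,y)}t+t\,\Theta_t(x)\Big),\qquad\text{and}\qquad\int_{\supp\mu_0}\Theta_t\,dx\le C .
\end{equation}
If $T\in W^{1,q}$ near $\supp\mu_0$ with $1<q\le\infty$, there is $L\in L^q(\supp\mu_0,dx)$ such that
\begin{equation}\label{eq:Lq}
|y-T(x)|^2\le L(x)E(x,y)\qquad\text{for a.e.\ }x\in\supp\mu_0\text{ and all }y\in X_1.
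\end{equation}
\end{lemma}

\begin{proof}
Let $g:=\nabla_xc(x,y)-\nabla_xc(x,T(x))$. Then $|y-T(x)|\le C|g|$. For $y$ close to $T(x)$ this follows from the invertibility and uniform continuity of $\nabla^2_{xy}c$. For the other $y$ it follows from injectivity and compactness. By \eqref{eq:T} and Taylor's formula for $c$, for $|h|\le t_0$,
\[
0\le E(x+h,y)\le E(x,y)+h\cdot g+\big[f(x+h)-f(x)-h\cdot\nabla f(x)\big].
\]
By convexity the bracket is at most $f(x+h)+f(x-h)-2f(x)$. Taking $h=\pm te_i$ and summing over $i$ gives the first inequality in \eqref{eq:second}.

A convex Lipschitz function $k$ on $\R$ satisfies
\begin{equation}\label{eq:tent}
\frac{k(s+t)+k(s-t)-2k(s)}{t^2}=\int\frac{(t-|s-s'|)_+}{t^2}\,k''(ds').
\end{equation}
The integral of this quantity in $s$ is $k''(\R)\le2\operatorname{Lip}(k)$. Applying this on the lines parallel to the axes gives the second inequality in \eqref{eq:second}.

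If $T\in W^{1,q}(U)$ for an open set $U$ with $\supp\mu_0\subset U\subset O_0$, then $f\in W^{2,q}(U)$ by \eqref{eq:T}. Decrease $t_0$ so that the closed $t_0$-neighbourhood of $\supp\mu_0$ lies in $U$. By \eqref{eq:tent}, for a.e.\ $x\in\supp\mu_0$ and all $t\le t_0$,
\[
\Theta_t(x)\le\Theta^*(x):=\sum_i\mathcal M_i(\one_U\partial_{ii}f)(x),
\]
where $\mathcal M_i$ is the Hardy--Littlewood maximal operator in the direction $e_i$. Since $q>1$, we have $\Theta^*\in L^q$. If $E(x,y)=0$ then $y=T(x)$. Otherwise take in \eqref{eq:second}
\[
t=t_0\Big(\frac{E(x,y)}{(1+\Theta^*(x))\max_{X_0\times X_1}E}\Big)^{1/2}.
\]
This gives \eqref{eq:Lq} with $L=C(1+\Theta^*)$.
\end{proof}

\subsection{Rates of convergence of $\ga_\ep$}

\begin{theorem}\label{thm:twisted}
Assume \textbf{(H2)}. Then $\ep^{-p/2}W_p^p(\ga_\ep,\ga_0)\to K_p$ in each of the following cases:
\begin{enumerate}
\item $1\le p\le2$ and $T$ is Lipschitz near $\supp\mu_0$;
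\item $1\le p\le\frac{2q}{q+1}$, $\rho_0$ is bounded and $T\in W^{1,q}$ near $\supp\mu_0$, where $1<q<\infty$;
\item $p=1$ and $\rho_0$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
We check \eqref{eq:UI}. In case 1 the function $L$ of \eqref{eq:Lq} is bounded, and the last part of Proposition \ref{prop:criterion} applies.

In case 2 we have $\frac p{2-p}\le q$, so $L\in L^{p/(2-p)}(\mu_0)$. By \eqref{eq:Lq}, H\"older's inequality and Proposition \ref{prop:profile}(d),
\[
\limsup_{\ep\to0}\int_{\{|Z_\ep|>R\}}|Z_\ep|^pd\ga_\ep\le\Big(\int L^{\frac p{2-p}}d\mu_0\Big)^{1-\frac p2}\delta(R)^{\frac p2}.
\]

In case 3, use \eqref{eq:second} with $t=\eta\sqrt\ep$ for a fixed $\eta>0$. Since $\int\Theta_t\,d\mu_0\le C\sup\rho_0$,
\begin{equation}\label{eq:UI1}
\limsup_{\ep\to0}\int_{\{|Z_\ep|>R\}}|Z_\ep|\,d\ga_\ep\le C\Big(\frac{\delta(R)}\eta+\eta\Big).
\end{equation}
Let $R\to\infty$ and then $\eta\to0$.
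\end{proof}

The same lemma gives rates which need no regularity of $T$, for every $p$.

\begin{theorem}\label{thm:upper}
Assume \textbf{(H2)}. Then $W_p^p(\ga_\ep,\ga_0)=o(1/\ln\frac1\ep)$ for every $p\in[1,\infty)$. If $\rho_0$ is bounded, then $W_p^p(\ga_\ep,\ga_0)=o(\sqrt\ep)$ for every $p\in(1,\infty)$.
\end{theorem}

\begin{proof}
We have $W_p^p(\ga_\ep,\ga_0)\le\int|y-T(x)|^pd\ga_\ep$, and $|y-T(x)|$ is bounded. On $\{\rho_0(x)\le\ep^{-1/2}\}$ apply \eqref{eq:second} with $t=\ep^{3/4}$, together with $\int E\,d\ga_\ep\le C\ep$. This gives
\[
W_p^p(\ga_\ep,\ga_0)\le C\ep^{1/4}+C\mu_0(\rho_0>\ep^{-1/2})\le C\ep^{1/4}+\frac C{\ln(1/\ep)}\int_{\{\rho_0>\ep^{-1/2}\}}\rho_0\ln\rho_0 ,
\]
and the last integral tends to $0$. If $\rho_0$ is bounded and $p>1$, write
\[
\frac{W_p^p(\ga_\ep,\ga_0)}{\sqrt\ep}\le R^p\ep^{\frac{p-1}2}+C\int_{\{|Z_\ep|>R\}}|Z_\ep|\,d\ga_\ep
\]
and use \eqref{eq:UI1}.
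\end{proof}

\section{Sharpness of the rates}\label{sec:sharp}

We now take the quadratic cost and show that Theorem \ref{thm:upper} is optimal for $d\ge2$. The idea is the following. We place sources and targets alternately along closed loops in the plane, with spacing of order $1/n$. Each source has one target just ahead of it and one just behind it, and the first is slightly closer. The optimal plan essentially uses the first. For a suitable $\ep$ of order $n^{-2}$, the entropy makes $\ga_\ep$ use both. So $\ga_\ep-\ga_0$ carries a net flux of order $1/n$ around the loops. We also cut the sources along one axis and the targets along the other, and pull the halves apart. The product of the supports then has four well separated parts, and the flux changes their masses by an amount of order $1/n$. Hence a mass of order $\sqrt\ep$ must travel a distance of order $1$.

We use two standard facts \cite{Nutz}. The entropic plan is unchanged if $H(\ga)$ is replaced by the entropy relative to the product of the marginals. For compact supports, it is the unique coupling whose density relative to this product has the form $e^{(\ph_\ep\oplus\psi_\ep-c)/\ep}$, and the oscillations of $\ph_\ep$ and $\psi_\ep$ are at most that of $c$ on the product of the supports.

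\subsection{A circulation at one scale}

Let $\chi(x,y):=\sgn x_2\,\sgn y_1$ for $x,y\in\R^2$.

\begin{proposition}\label{prop:block}
There is $\theta_0\in(0,1)$ with the following property. For every integer $n\ge1$ and every $\theta\in(0,\theta_0]$ there are probability measures $\nu_0,\nu_1$ on $[-4,4]^2$ such that:
\begin{enumerate}
\item each $\nu_i$ is uniform on a union of $N=12n^2+2n$ disjoint discs of radius $\theta^3/n$;
\item $|x_2|\ge1$ on $\supp\nu_0$ and $|y_1|\ge1$ on $\supp\nu_1$;
\item for $\tau=\theta/n^2$, the entropic plan $\ga_\tau$ and the optimal plan $\ga_0$ between $\nu_0$ and $\nu_1$ satisfy
\[
\int\chi\,d(\ga_\tau-\ga_0)\ge\frac1{100\,n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa=\theta^2$ and $\lambda=\theta^3$. All smallness conditions on $\theta$ below are independent of $n$.

\emph{Step 1: the marginals.} For integers $n<k\le2n$, consider the boundary of the rectangle $[-k,k]\times[-k+\frac12,k-\frac12]$, oriented counterclockwise. It is a cycle of $8k-2$ unit edges of the lattice $\Z\times(\Z+\frac12)$. These $n$ cycles are disjoint and have $N$ vertices in total. For a vertex $v$, let $v^+$ and $v^-$ be the next and previous vertices on its cycle, and put
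\[
\bar v:=\tfrac12(v+v^+),\qquad\hat v:=\bar v-\kappa(v^+-v).
\]
Note that $|v_2|\ge\frac12$ and $|\bar v_1|\ge\frac12$. Let $\alpha_0$ and $\alpha_1$ be the uniform probabilities on $\bigcup_vB(v,\lambda)$ and $\bigcup_vB(\hat v,\lambda)$. Let $\nu_0$ and $\nu_1$ be their respective images under
\[
s\mapsto x=\Big(\frac{s_1}n,\ \frac{s_2}n+\sgn s_2\Big),\qquad t\mapsto y=\Big(\frac{t_1}n+\sgn t_1,\ \frac{t_2}n\Big).
\]
Assertions 1 and 2 hold. From now on we work in the variables $(s,t)$. We have $n^2x\cdot y=s\cdot t+ns_1\sgn t_1+nt_2\sgn s_2$. So, up to adding a function of $s$ and a function of $t$, the cost $n^2c$ equals
\begin{gather*}
e(s,t):=\tfrac12|s-t|^2-\tfrac12\big(\tfrac12-\kappa-2\lambda\big)^2+\beta(s,t),\\
\beta(s,t):=n\big(|s_1|-s_1\sgn t_1\big)+n\big(|t_2|-t_2\sgn s_2\big)\ge0 .
\end{gather*}
On $\Pi(\alpha_0,\alpha_1)$, the plan $\ga_0$ minimizes $\int e\,d\ga$, and $\ga_\tau$ minimizes $\int e\,d\ga+\theta H(\ga|\alpha_0\otimes\alpha_1)$.

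\emph{Step 2: the cost of a cell.} For vertices $v,u$, call $B(v,\lambda)\times B(\hat u,\lambda)$ a \emph{cell} and put $r:=|v-\bar u|$. The cell is \emph{forward} if $u=v$, \emph{backward} if $u=v^-$, and \emph{far} otherwise. In the first two cases $|v-\hat u|$ equals $\frac12-\kappa$ and $\frac12+\kappa$ respectively. In the third, $v$ is not an endpoint of the edge with midpoint $\bar u$, so $r\ge1$. For small $\theta$ we deduce
\begin{equation}\label{eq:cells}
0\le e-\beta\le2\lambda\ \text{ (forward)},\qquad\tfrac\kappa2\le e-\beta\le2\kappa\ \text{ (backward)},\qquad e-\beta\ge\tfrac{r^2}4\ \text{ (far)}.
\end{equation}
Consider $\beta$ on a forward or backward cell. Its first term vanishes unless $v_1=0$, and then it is at most $2n\lambda$. Its second term vanishes unless $\bar u_2=0$, and then it is at most $2n(\kappa+\lambda)$. On a forward cell the second term always vanishes, because $\bar v_2=0$ implies $\hat v_2=\kappa\sgn v_2$, and $\lambda<\kappa$. There are $2n$ vertices $v$ with $v_1=0$, and $2n$ vertices $u$ with $\bar u_2=0$.

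Let $\ga^f$ and $\ga^b$ be the couplings that spread the mass $1/N$ uniformly on each forward cell, respectively on each backward cell. Since $N\ge12n^2$, we have $\int\beta\,d\ga^f\le\lambda$ and $\int\beta\,d\ga^b\le\kappa$. Hence
\begin{equation}\label{eq:fb}
\int e\,d\ga^f\le3\lambda,\qquad\int e\,d\ga^b\le3\kappa .
\end{equation}

\emph{Step 3: the backward mass.} For a coupling $\ga$, let $b(\ga)$ be the mass of the backward cells, and let $F(\ga)$ be the integral of $r^2$ over the far cells. By \eqref{eq:cells}, $\int e\,d\ga\ge\frac\kappa2b(\ga)+\frac14F(\ga)$. Comparing $\ga_0$ with $\ga^f$ gives
\begin{equation}\label{eq:b0}
b(\ga_0)\le6\theta,\qquad F(\ga_0)\le12\theta^3 .
\end{equation}
The coupling $\frac12(\ga^f+\ga^b)$ has relative entropy $\ln\frac N2$, and cost at most $3\kappa$ by \eqref{eq:fb}. Comparing $\ga_\tau$ with it gives
\[
\frac{F(\ga_\tau)}{4\theta}+H(\ga_\tau|\alpha_0\otimes\alpha_1)\le3\theta+\ln\frac N2 .
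\]
Let $U$ equal $0$ on forward cells, $\ln4$ on backward cells and $r^2/(8\theta)$ on far cells. For fixed $v$, the vectors $v-\bar u$ are distinct elements of $\frac12\Z^2$. So for small $\theta$,
\[
\int e^{-U}d(\alpha_0\otimes\alpha_1)\le\frac1N\Big(\frac54+\sum_{a\in\frac12\Z^2,\ |a|\ge1}e^{-|a|^2/(8\theta)}\Big)\le\frac3{2N}.
\]
The Gibbs inequality $H(\ga|\alpha)\ge-\int U\,d\ga-\ln\int e^{-U}d\alpha$ then gives
\[
H(\ga_\tau|\alpha_0\otimes\alpha_1)\ge\ln\frac{2N}3-b(\ga_\tau)\ln4-\frac{F(\ga_\tau)}{8\theta}.
\]
Combining the two bounds on the entropy, we get $b(\ga_\tau)\ln4\ge\ln\frac43-3\theta+F(\ga_\tau)/(8\theta)$. Now $\ln\frac43>\frac15\ln4$ and $b(\ga_\tau)\le1$. So for small $\theta$,
\begin{equation}\label{eq:btau}
b(\ga_\tau)\ge\tfrac15,\qquad F(\ga_\tau)\le12\theta .
\end{equation}

\emph{Step 4: $\chi$ measures the circulation.} On the cell $(v,u)$ we have $\chi=\sgn v_2\sgn\bar u_1$. With $|s|_1:=|s_1|+|s_2|$, define
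\begin{align*}
h(s,t)&:=\sgn s_2\,\sgn t_1-\frac{s_1\sgn s_2}{|s|_1}-\frac{t_2\sgn t_1}{|t|_1}\\
&\phantom{:}=\sgn s_2\,\frac{|s_1|\sgn t_1-s_1}{|s|_1}+\sgn t_1\Big(\frac{s_2}{|s|_1}-\frac{t_2}{|t|_1}\Big).
\end{align*}
We evaluate $h$ at $s=v$, $t=\bar u$, where $n\le|s|_1,|t|_1\le4n$. In the second line, the first term vanishes unless $s_1t_1<0$, in which case $|s_1|\le|s-t|$. The second term is at most $(1+\sqrt2)|s-t|/n$ in absolute value. Hence $|h(v,\bar u)|\le5r/n$ on every cell.

For a forward or backward cell, $v$ and $\bar u$ lie in a common closed quadrant, and the formula reduces to
\[
h(v,\bar u)=-\frac{\det(v,\bar u)}{|v|_1\,|\bar u|_1}.
\]
The sides of the rectangles lie on lines at distance at least $n$ from the origin. So $\det(v,\bar u)\ge n/2$ for forward cells, and $\det(v,\bar u)\le-n/2$ for backward cells.

Consequently $\tilde h:=h(v,\bar u)-h(v,\bar v)$ vanishes on forward cells, lies in $[\frac1{16n},\frac5n]$ on backward cells, and satisfies $|\tilde h|\le8r^2/n$ on far cells. By the definition of $h$, the difference $\chi-\tilde h$ is the sum of a function of $v$ and a function of $u$. Its integral is thus the same for all couplings. By \eqref{eq:b0} and \eqref{eq:btau},
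\[
n\int\chi\,d(\ga_\tau-\ga_0)=n\int\tilde h\,d(\ga_\tau-\ga_0)\ge\frac{b(\ga_\tau)}{16}-5b(\ga_0)-8F(\ga_\tau)-8F(\ga_0)\ge\frac1{80}-222\,\theta .
\]
This is at least $\frac1{100}$ for small $\theta$.
\end{proof}

\subsection{Lower bounds for fixed marginals}

The marginals of Proposition \ref{prop:block} depend on the regularization parameter. To obtain a single pair, we line up infinitely many copies and check that they hardly interact.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, let the cost be quadratic, and let $\omega:(0,1)\to(0,\infty)$ tend to $0$ at $0$.
\begin{enumerate}
\item There are $\mu_0,\mu_1$, each uniform on a bounded open set, such that for all $p\in[1,\infty)$
\[
\limsup_{\ep\to0}\frac{W_p^p(\ga_\ep,\ga_0)}{\omega(\ep)\sqrt\ep}=+\infty .
\]
\item There are compactly supported $\mu_0,\mu_1$ of finite entropy such that for all $p\in[1,\infty)$
\[
\limsup_{\ep\to0}\frac{\ln(1/\ep)\,W_p^p(\ga_\ep,\ga_0)}{\omega(\ep)}=+\infty .
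\]
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to treat $d=2$. Indeed, if both marginals are tensorized with the uniform measure on $(0,1)^{d-2}$, the entropic and optimal plans are products, and projecting onto a factor does not increase $W_p$.

\emph{Step 1: the marginals.} For $j\ge1$ put $r_j:=2^{-j}$, $\phi_j(x):=r_j(x+(100,0))$ and $Q_j:=\phi_j([-4,4]^2)$. Let $\mu_0^j,\mu_1^j$ be the images under $\phi_j$ of the measures of Proposition \ref{prop:block} with parameters $n_j,\theta_j$. Set
\[
\mu_i:=\sum_{j\ge1}m_j\mu_i^j,\qquad\tau_j:=\theta_j/n_j^2,\qquad\ep_j:=r_j^2\tau_j ,
\]
where $m_j>0$ and $\sum_jm_j=1$. The parameters will be chosen in Step 4 so that the entropies are finite and
\begin{equation}\label{eq:param}
\tau_j\le r_j^2,\qquad m_j\ge\tau_j^2\qquad(j\ge2).
\end{equation}
In particular $\ep_j\ge\tau_j^2$. Let $\ga^j$ and $\ga_0^j$ be the $\ep_j$-entropic plan and the optimal plan between $\mu_0^j$ and $\mu_1^j$. They are the images under $\phi_j\times\phi_j$ of the plans of Proposition \ref{prop:block}.

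\emph{Step 2: the copies decouple.} Let $\mathcal L_j:=\bigcup_{i>j}Q_i$ and $\mathcal R_j:=\bigcup_{i\le j}Q_i$. Since $\mu_0(\mathcal L_j)=\mu_1(\mathcal L_j)$, every coupling gives the same mass to $\mathcal L_j\times\mathcal R_j$ and $\mathcal R_j\times\mathcal L_j$. A vector going from $\mathcal L_j$ to $Q_i$, $i\le j$, has first coordinate at least $44r_i$ and second coordinate at most $6r_i$ in absolute value. Hence
\begin{equation}\label{eq:cut}
(x-x')\cdot(y-y')\le-r_j^2\qquad\text{for }(x,y)\in\mathcal L_j\times\mathcal R_j,\ (x',y')\in\mathcal R_j\times\mathcal L_j .
\end{equation}
The support of $\ga_0$ is monotone, so $\ga_0$ charges neither of these two sets, for any $j$. As restrictions of optimal plans are optimal, $\ga_0=\sum_jm_j\ga_0^j$.

For $\ga_\ep$ we use cyclical invariance, as in \cite{BGN}. Its density $k$ relative to $\mu_0\otimes\mu_1$ satisfies
\[
k(x,y)k(x',y')=k(x,y')k(x',y)\,e^{(x-x')\cdot(y-y')/\ep}.
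\]
Integrating over the sets in \eqref{eq:cut} gives $\ga_\ep(\mathcal L_j\times\mathcal R_j)^2\le e^{-r_j^2/\ep}$. Applying this with the indices $j$ and $j-1$, we get for $j\ge2$
\[
0\le m_j-\ga_{\ep_j}(Q_j\times Q_j)\le\delta_j:=2e^{-1/(2\tau_j)}.
\]
Let $\ga'$ be $\ga_{\ep_j}$ conditioned on $Q_j\times Q_j$. Its marginals are within $2\delta_j/m_j$ of $\mu_0^j$ and $\mu_1^j$ in total variation. The function $\ln(d\ga'/d\ga^j)$ is the sum of a function of $x$ and a function of $y$, whose oscillations are at most $C/\ep_j$ with $C$ independent of $j$. Therefore, by \eqref{eq:param},
\[
H(\ga'|\ga^j)+H(\ga^j|\ga')=\int\ln\frac{d\ga'}{d\ga^j}\,d(\ga'-\ga^j)\le\frac{C\delta_j}{m_j\ep_j}\le\frac{C\delta_j}{\tau_j^4}.
\]
Pinsker's inequality and $\sqrt{\tau_j}\le1/n_j$ now give, as $j\to\infty$,
\begin{equation}\label{eq:decouple}
\big\|m_j^{-1}\one_{Q_j\times Q_j}\ga_{\ep_j}-\ga^j\big\|=o(\sqrt{\tau_j})=o(1/n_j).
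\end{equation}

\emph{Step 3: a test function.} Let $\chi_j$ equal $\chi\circ(\phi_j\times\phi_j)^{-1}$ on $Q_j\times Q_j$, and $0$ elsewhere. Two points $z,z'$ of $\supp\mu_0\times\supp\mu_1$ at which $\chi_j$ differs are at distance at least $2r_j$. So $|\chi_j(z)-\chi_j(z')|\le r_j^{-p}|z-z'|^p$ on this set. By \eqref{eq:decouple} and Proposition \ref{prop:block}, for large $j$,
\begin{equation}\label{eq:final}
W_p^p(\ga_{\ep_j},\ga_0)\ge r_j^p\int\chi_j\,d(\ga_{\ep_j}-\ga_0)\ge\frac{r_j^p\,m_j}{200\,n_j}.
\end{equation}

\emph{Step 4: choice of the parameters.} For assertion 1, take $\theta_j=\theta_0$, and take $n_j$ so large that $\tau_j\le r_j^2$ and $\omega(\ep_j)\le r_j^j$. Choose $m_j$ proportional to the area $\pi\theta_0^6(12+2/n_j)r_j^2$ of the discs carrying $\mu_i^j$. Then each $\mu_i$ is uniform on a bounded open set. Also $m_j\ge r_j^2$, so \eqref{eq:param} holds. Since $1/n_j\ge\sqrt{\ep_j}/r_j$, inequality \eqref{eq:final} gives
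\[
\frac{W_p^p(\ga_{\ep_j},\ga_0)}{\omega(\ep_j)\sqrt{\ep_j}}\ge\frac{r_j^{\,p+1-j}}{200}\longrightarrow+\infty .
\]
For assertion 2, take $n_j=1$, and take $\theta_j\le\min(\theta_0,r_j^2)$ so small that $\omega(\ep_j)\le r_j^j$. Put $m_j:=r_j/\ln(1/\ep_j)$ for $j\ge2$, and let $m_1$ be the remaining mass. For $j\ge2$ we have $m_j\ge\sqrt{\tau_j}/(2\ln(1/\tau_j))\ge\tau_j^2$, so \eqref{eq:param} holds. The densities are at most $\ep_j^{-6}$ on $Q_j$, whence $H(\mu_i)\le6\sum_jm_j\ln(1/\ep_j)<\infty$. Finally \eqref{eq:final} gives
\[
\frac{\ln(1/\ep_j)\,W_p^p(\ga_{\ep_j},\ga_0)}{\omega(\ep_j)}\ge\frac{r_j^{\,p+1-j}}{200}\longrightarrow+\infty .\qedhere
\]
\end{proof}

In both examples Proposition \ref{prop:profile} still applies. The suboptimality is equivalent to $d\ep/2$ and the entropy has its usual expansion, so these two quantities do not determine the rate of convergence of the plans. The supports in the examples have infinitely many components, and Theorem \ref{thm:sharp} does not exclude better rates under geometric assumptions on the marginals. We do not know whether the threshold $\frac{2q}{q+1}$ of Theorem \ref{thm:twisted} is optimal for $1<q<\infty$, nor whether finite Fisher information is enough for the rate $\sqrt\ep$ in $W_2$ when $d\ge2$.

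\end{document}
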